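# Simulating Analytic Gains and Costs with Small Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the generalized minimum cost flow problem, the output and the cost of an arc are proportional to its input. We ask how much this restriction really excludes. We show that every nondecreasing concave gain function and every convex cost function that is analytic on a closed interval, and vanishes at zero flow, can be simulated to within $\epsilon$ by a planar network of $\log^{O(1)}(1/\epsilon)$ linear arcs. Singularities like those of $\sqrt x$ and $x\log x$ are also allowed. The usual simulation by parallel arcs needs on the order of $\epsilon^{-1/2}$ arcs. Flow problems with arcs of these kinds therefore reduce approximately to a single linear instance that is larger by a polylogarithmic factor.

Not every convex arc can be simulated so cheaply. We exhibit an arc whose gain can be raised by paying for it, and whose profit at bounded prices cannot be matched to within $\epsilon$ by fewer than $2^{\Omega(\sqrt{\log(1/\epsilon)})}$ linear arcs. The obstruction comes from linear systems with two variables per inequality.

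## 1 Introduction

In a generalized network, an arc $e$ that receives $x$ units of flow delivers $\gamma(e)x$ units and charges $c(e)x$. Wayne [20] gave the first polynomial combinatorial algorithm for finding a minimum cost flow in such a network. Dadush, Koh, Natura, Olver, and Végh [4] later gave a strongly polynomial algorithm based on interior point methods. In many applications, however, neither quantity is linear. The loss in a power line grows quadratically with the load, and an exchange rate worsens with the size of the trade. Such arcs call for a concave *gain function* $\Gamma(x)$ and a convex *cost function* $C(x)$.

We ask whether the linear model already contains the nonlinear one. How many linear arcs are needed to build a two-terminal network, or *gadget*, that behaves like a given nonlinear arc up to an error $\epsilon$?

The textbook answer [1] uses one parallel arc for each segment of a piecewise linear approximation. For a smooth curved function this takes $\Theta(\epsilon^{-1/2})$ arcs, which is exponential in the number of bits of accuracy. Polynomial algorithms avoid the blowup by repeatedly linearizing around the current solution. Hochbaum and Shanthikumar [9] do this for convex costs. Concave gains were studied by Truemper [17] and Shigeno [14], and Végh [18] gave a combinatorial algorithm for maximizing flow with arbitrary concave gains and no arc costs.

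We show that $\log^{O(1)}(1/\epsilon)$ arcs suffice for every *regular* gain or cost function (Theorem 7). This class is defined in § 2.3. It contains all functions analytic on a closed interval, as well as positive powers of $x$ and $x\log x$. A gain function is simulated without costs, and a cost function without gains. The gadgets are planar and have treewidth at most three. The exponent is an absolute constant, but it is large and we do not optimize it. For the quadratic cost $x^2$ and the exchange function $x/(1+x)$, we need only $O(\log(1/\epsilon))$ arcs, which is optimal.

A gadget depends only on the function and on $\epsilon$. Hence one call to any algorithm for the linear problem approximately solves the nonlinear one (Theorem 9). In particular, Wayne's algorithm handles regular concave gains and regular convex costs together. The reduction preserves planarity and bounded treewidth.

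Our starting point is Zadeh's [21] bad network for the successive shortest path method, in the form given by Disser and Skutella [5]. Their network has successive path costs $0,1,2,\ldots$, so it is already a small gadget for a quadratic cost. We extend its recursive step to networks with gains, and use it to distribute capacity over the possible costs, or logarithms of gains, with any positive linear density. The main new step connects two such gadgets in series. The resulting density has Gegenbauer polynomials as its Taylor coefficients, exactly for costs and approximately for gains. Their orthogonality lets us match many coefficients of the target function with *nonnegative* weights, which are the only weights a network allows.

Small approximations are known when arbitrary linear constraints are permitted. Ben-Tal and Nemirovski [2] found one of logarithmic size for the second-order cone. Their construction is based on reflections [10], as is that of [3] for the parabola, and Zadeh's step is a network counterpart of a reflection. Second-order cone descriptions extend this approach to convex semialgebraic sets in the plane [13] and, through quadrature, to the logarithm [6]. These formulations are not flow problems. Apart from the quadratic case, we know of no earlier gadget of polylogarithmic size for a curved gain or cost function.

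The difference between networks and general linear programs is real. Consider an arc that turns $x$ units into $y\le1$ units at cost $y^2/x$, so that the user can buy a better gain. It is described by a second-order cone, and so has a linear programming approximation of logarithmic size. We prove that every generalized network that simulates it has $2^{\Omega(\sqrt{\log(1/\epsilon)})}$ arcs (Theorem 14). The proof uses Wayne's device of relaxing each price inequality in inverse proportion to the capacity of its arc.

## 2 Preliminaries

We write $z^+=\max\{z,0\}$ and assume $0<\epsilon<1/2$.

### 2.1 Gadgets and Prices

A *gadget* $N$ is a generalized network with two terminals $s$ and $t$. Each arc has a finite capacity $u(e)>0$, a cost $c(e)$, and a gain $\gamma(e)>0$. Parallel arcs are allowed. A flow obeys the capacities and is conserved at every nonterminal node. Its *input* $x$ is the net amount leaving $s$, and its *output* $y$ is the net amount arriving at $t$.

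The *profit* $\Phi(p,q)$ is the maximum of $qy-px$ minus the cost of the flow. By linear programming duality,

$$\Phi(p,q)=\min_{\pi:\ \pi(s)=p,\ \pi(t)=q}\ \sum_{e=(i,j)}u(e)\big(\gamma(e)\pi(j)-\pi(i)-c(e)\big)^+. \tag{1}$$

Until § 7, all gadgets are acyclic, no arc enters $s$ or leaves $t$, and there are just two kinds.

- In a *gain gadget* all costs are zero. We let $\Gamma_N(x)$ be the largest output of a flow with input at most $x$. Then $\Gamma_N(x)=\inf_{p>0}(\Phi(p,1)+px)$.
- In a *cost gadget* all gains are one. We let $C_N(x)$ be the least cost of a flow with input $x$. Then $C_N(x)=\sup_v(vx-\Phi(0,v))$.

### 2.2 Levels and Books

To treat both kinds together, we fix a *rate* $\delta\in[0,1]$ and describe each arc by a *level* $\ell$ and a *weight* $w>0$. Its capacity is $we^{\delta\ell/2}$. If $\delta>0$, it has gain $e^{-\delta\ell}$ and cost zero. If $\delta=0$, it has gain one and cost $\ell$.

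A *potential* $\alpha$ stands for the price $e^{\delta\alpha}/\delta$, or for the price $\alpha$ if $\delta=0$. Let $\sigma(z)=(2/\delta)\sinh(\delta z/2)$, with $\sigma(z)=z$ if $\delta=0$. Then (1) becomes

$$\Phi=\inf_\alpha\sum_{e=(i,j)}w(e)\,e^{\delta(\alpha(i)+\alpha(j))/2}\,\sigma\big(\alpha(j)-\alpha(i)-\ell(e)\big)^+, \tag{2}$$

where the terminal potentials are fixed. (In a gain gadget, replacing a negative price by zero does not increase (1).) Hence

$$\Phi=e^{\delta(\alpha(s)+\alpha(t))/2}\varphi\big(\alpha(t)-\alpha(s)\big)$$

for a nondecreasing function $\varphi$, which we call the *profile*.

A *book* is a finite measure $\mu$ of bounded support on the axis of levels. We regard it as a family of parallel arcs, like the offers in an order book. Its profile is $\int\sigma(v-\ell)^+\,d\mu(\ell)$. A gadget *realizes* $\mu$ if it has this profile. Connecting in parallel adds books. Connecting in series adds the two profits and minimizes over the middle potential.

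Three operations add no arcs. Their effects can be read off from (2).

- *Scaling* multiplies all weights, and hence the book, by a positive constant.
- *Shifting* adds $\tau$ to the levels of the arcs entering $t$ and multiplies all other weights by $e^{\delta\tau/2}$. It translates the book by $\tau$.
- *Stretching* multiplies all levels by $\tau>0$ and divides the rate by $\tau$. It dilates the book by $\tau$.

Two gadgets or books are *$h$-close* if their profiles satisfy

$$e^{-h}\varphi(v-h)\le\tilde\varphi(v)\le e^{h}\varphi(v+h)\qquad\text{for all }v.$$

This relation is symmetric, and successive errors add. Scaling and shifting preserve $h$, and stretching multiplies it by at most $\max\{1,\tau\}$.

**Lemma 1.** *(a) Moving the mass of a book by at most $h$, and changing it by factors between $e^{-h}$ and $e^h$, gives an $h$-close book. (b) Replacing the parts of a parallel connection by $h$-close ones gives an $h$-close result. For a series connection of two parts, the result is $2h$-close.*

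*Proof.* Part (a) holds because $\sigma$ is increasing, and the parallel case is immediate. For the series case, write profits as functions of the terminal potentials. Then $\tilde\Phi_1(a,z)\le e^{2h}\Phi_1(a-h,z)$ and $\tilde\Phi_2(z,b)\le e^{2h}\Phi_2(z,b+h)$. Adding and minimizing over $z$ gives $\tilde\varphi(v)\le e^{2h}\varphi(v+2h)$. The other inequality is symmetric. $\square$

Let $\Gamma$ be concave and nondecreasing on $[0,1]$, let $C$ be convex on $[0,1]$, and assume $\Gamma(0)=C(0)=0$. Each has a book, provided the following levels are bounded.

- For $\Gamma$, the rate is $1$. The segment $dx$ has level $-\ln\Gamma'(x)$ and weight $\Gamma'(x)^{1/2}dx$. Flat segments are omitted.
- For $C$, the rate is $0$. The segment $dx$ has level $C'(x)$ and weight $dx$.

Where the second derivative is nonzero, these books have the densities

$$\rho=\Gamma'(x)^{3/2}/(-\Gamma''(x))\qquad\text{and}\qquad\rho=1/C''(x). \tag{3}$$

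**Lemma 2.** *If $N$ is $h$-close to the book of $\Gamma$, then $e^{-2h}\Gamma\le\Gamma_N\le e^{2h}\Gamma$ on $[0,1]$. If $N$ is $h$-close to the book of $C$, then after scaling $N$ by $e^h$,*

$$e^{2h}C(e^{-2h}x)-h\le C_N(x)\le C(x)+h\qquad(0\le x\le1).$$

*Proof.* The book of $\Gamma$ has profit $\Phi(p,q)=\max_x(q\Gamma(x)-px)$. Closeness gives $\Phi_N(p,q)\le\Phi(e^{h/2}p,e^{3h/2}q)\le\Phi(p,e^{2h}q)$, and similarly $\Phi_N(p,q)\ge\Phi(p,e^{-2h}q)$. Now use the formula for $\Gamma_N$ in § 2.1.

The book of $C$ has profile $\varphi(v)=\max_x(vx-C(x))$. After scaling, $\varphi(v-h)\le\varphi_N(v)\le e^{2h}\varphi(v+h)$. Taking conjugates gives the second claim. $\square$

### 2.3 Regular Functions

A function $f:[0,1]\to\mathbb R$ is *regular* if there are a constant $M\ge1$ and a finite set $Z\subset[0,1]$, containing $0$ and $1$, such that:

1. $|f(x)-f(x')|\le M|x-x'|^{1/M}$ for all $x$ and $x'$.
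2. For each $x\notin Z$, the function $f''$ extends holomorphically to the disc of radius $\operatorname{dist}(x,Z)/M$ about $x$, and $|f''(z)|\le M|f''(x)|$ on that disc.

Every function analytic on the closed interval $[0,1]$ is regular: take $Z$ to consist of the endpoints and the isolated zeros of $f''$. So are $x^\beta$ for $\beta>0$, and $x\log x$. On each component of $[0,1]\setminus Z$, the function $f''$ either vanishes identically or has no zero.

## 3 Folding Gadgets

In this section we build gadgets for books whose densities are polynomials of low degree. The basic step doubles a book using four arcs. Flow first crosses an inner gadget in the forward direction. Further flow then undoes that flow in reverse order, and so meets the mirror images of its levels. For $\delta=0$ this is the recursive step of [21, 5].

**Lemma 3.** *Suppose a gadget realizes a book $\mu$ supported on $(-\infty,\tau]$. Then four more arcs suffice to realize the sum of $\mu$ and its mirror image in $\tau$.*

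*Proof.* By shifting, assume $\tau=0$. Let $X=\int e^{\delta\ell/2}d\mu$ and $Y=\int e^{-\delta\ell/2}d\mu$ be the total input and output of $\mu$. Call the old terminals $s'$ and $t'$. Add arcs $(s,s')$ and $(s',t)$ of weight $X$, and arcs $(s,t')$ and $(t',t)$ of weight $Y$, all of level zero.

Let $\Phi$ be the old profit. By (1), the new profit at prices $p,q$ is the infimum over $p',q'$ of

$$X\big[(p'-p)^++(q-p')^+\big]+Y\big[(q'-p)^++(q-q')^+\big]+\Phi(p',q'). \tag{4}$$

Flows in $\mu$ have input in $[0,X]$ and output in $[0,Y]$. Thus, for any prices $p'',q''$,

$$\Phi(p',q')\ge\Phi(p'',q'')-X(p'-p'')^+-Y(q''-q')^+. \tag{5}$$

If $q\le p$, apply (5) with $(p'',q'')=(p,q)$. It shows that (4) is minimized at $(p',q')=(p,q)$, with value $\Phi(p,q)$.

If $q\ge p$, the two brackets in (4) are at least $q-p+(p'-q)^+$ and $q-p+(p-q')^+$. Now (5) with $(p'',q'')=(q,p)$ shows that the minimum is at $(p',q')=(q,p)$, with value $(X+Y)(q-p)+\Phi(q,p)$.

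The new profile is therefore $\varphi(v)$ for $v\le0$, and $(X+Y)\sigma(v)+\varphi(-v)$ for $v\ge0$. For $v\le0$ the mirror image of $\mu$ contributes nothing, so the profile is the required one. For $v\ge0$ and $\ell\le0$, we have

$$\sigma(v-\ell)^++\sigma(v+\ell)^+=2\cosh(\delta\ell/2)\,\sigma(v)+\sigma(-v-\ell)^+.$$

Integrating against $\mu$ completes the proof. $\square$

A *subcube* is the set of integers in $[0,2^k)$ that have some of their binary digits prescribed. Repeated folding produces any subcube, and sums of subcubes produce polynomials.

**Lemma 4.** *Fix $D$. Let $z\in[0,1]$ parametrize affinely an interval of levels of length at most $2$. Suppose a book has density $\rho=\sum_{i=0}^D\beta_i\binom Di z^i(1-z)^{D-i}$ on this interval, where the $\beta_i$ are positive and within a factor $4$ of each other. For every $k\ge1$, some gadget with $O(k^{D+1})$ arcs is $O(2^{-k})$-close to this book.*

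*Proof.* Cut the interval into $2^k$ equal parts. Replace the $i$th part by an atom at its left end $z=i/2^k$, with weight $\rho(z)$ times the length of the part. On each part $\rho$ varies by a factor $1+O(2^{-k})$, so Lemma 1 bounds the error.

Write $z=\sum_{j=1}^k2^{-j}b_j$ in binary. Then $1-z=2^{-k}+\sum_j2^{-j}(1-b_j)$. Expanding $\rho$ expresses the weights as a nonnegative combination of $O(k^D)$ indicator functions of subcubes. It remains to realize equal atoms on one subcube with $O(k)$ arcs.

Start with a single arc for the least element. Process the free digits from least to most significant. At each step the current book is symmetric, and its diameter is less than the translation caused by the next digit. The translated book is therefore the mirror image of the current one in a point to the right of its support. Lemma 3 adds it with four arcs, and the sum is again symmetric. $\square$

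**Theorem 5.** *The cost function $x^2$ and the gain function $x/(1+x)$ are simulated on $[0,1]$, to within $\epsilon$, by gadgets with $O(\log(1/\epsilon))$ arcs.*

*Proof.* By (3), both books have constant density $1/2$. Their supports are $[0,2]$ and $[0,2\ln2]$. Apply Lemma 4 with $D=0$, and then Lemma 2. $\square$

## 4 A Version for All Regular Functions

Lemma 4 alone is not enough for a general function, since its size bound is exponential in the degree. The next lemma gives a small gadget for any analytic density on a short interval. We prove it in § 6.

**Lemma 6.** *There is an absolute integer constant $\kappa$ with the following property. Let $d\ge2$ be an integer, let $P=2d^\kappa$, and let $0\le\delta\le1/P$. Let $\rho$ be holomorphic on the closed unit disc and real on the real axis, with $|\rho-1|\le1/P$. Then some gadget of rate $\delta$ with $O(d^3)$ arcs is $O(2^{-d})$-close to the book with density $\rho$ on $[-1/P,1/P]$. It is built from single arcs by folding and by series and parallel connection.*

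We now cover the book of a regular function by such intervals.

**Theorem 7.** *Let $\Gamma$ be regular, concave and nondecreasing, let $C$ be regular and convex, and let $\Gamma(0)=C(0)=0$. For every $\epsilon$ there are a gain gadget with $|\Gamma_N-\Gamma|\le\epsilon$ on $[0,1]$, and a cost gadget with $|C_N-C|\le\epsilon$ on $[0,1]$.*

*Each accepts input at most $1$ and has $O(\log^K(1/\epsilon))$ arcs. Here $K$ is an absolute constant, and the hidden factor depends on the function. Even with an edge added between its terminals, each gadget is planar and has treewidth at most three.*

*Proof.* Let $f$ be the given function, and let $\delta=1$ for $\Gamma$ and $\delta=0$ for $C$. Constants in this proof may depend on $f$.

**Step 1.** Choose $\xi=\epsilon^{O(1)}$ so that $f$ varies by at most $\epsilon/4$ on any interval of length $2\xi$. Replace $f$ by a chord on the $\xi$-neighborhood of each point of $Z$. This preserves convexity or concavity. Each chord, and each remaining linear stretch, needs at most one arc.

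Cover the rest by $O(\log(1/\epsilon))$ intervals $[x_0-\varrho,x_0+\varrho]$ with disjoint interiors, where $\varrho$ is at most a small constant times $\operatorname{dist}(x_0,Z)$. By regularity and Cauchy's estimate, we may assume that $f''/f''(x_0)$ is within $1/100$ of $1$ on the complex disc of radius $10\varrho$ about $x_0$.

For a gain function, we may assume the same of $\Gamma'/\Gamma'(x_0)$. Indeed, $\Gamma'\ge0$ throughout, and $|\Gamma''|\ge|\Gamma''(x_0)|/2$ for a distance $\Omega(\operatorname{dist}(x_0,Z))$ to the right of $x_0$. Hence $\Gamma'(x_0)=\Omega(\operatorname{dist}(x_0,Z)\,|\Gamma''(x_0)|)$, and it suffices to make the small constant smaller.

**Step 2.** Fix one of these intervals. Let $\ell(x)$ be the level function, and let $J$ be the image of the interval. On the disc, $\ell'/\ell'(x_0)$ is within $1/20$ of $1$. So $\ell$ is injective there, and its image contains the disc of radius $|J|$ about every point $\ell_1\in J$. By (3), the density is holomorphic on this last disc and satisfies $|\rho/\rho(\ell_1)-1|\le1$. Also $|J|\le1$ for a gain function, and $|J|\le\epsilon^{-O(1)}$ for a cost function.

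Put $\tau=|J|/P$, with $P$ as in Lemma 6. Cut $J$ into $P^2/2$ windows of the form $[\ell_1-\tau/P,\ \ell_1+\tau/P]$. By the Schwarz lemma, $\rho(\ell_1+\tau v)/\rho(\ell_1)$ is within $1/P$ of $1$ for $|v|\le1$. Apply Lemma 6 to this function with rate $\tau\delta\le1/P$. Stretch the result by $\tau$, scale it by $\tau\rho(\ell_1)$, and shift it by $\ell_1$. This gives a gadget for the window.

**Step 3.** Connect all these gadgets and single arcs in parallel. The result is $h$-close to the book of the modified function, with $h=2^{-d}\epsilon^{-O(1)}$. Taking $d=O(\log(1/\epsilon))$ makes $h$ as small as any prescribed power of $\epsilon$. Lemma 2 and the first regularity condition then bound the total error by $\epsilon$. Finally, place an arc of capacity one, gain one and cost zero in front. The number of arcs is $O(dP^2d^3)$.

With an edge added between the terminals, a series connection is a triangle and a fold is a $K_4$, with smaller gadgets substituted for edges. Gluing graphs along edges preserves planarity and treewidth at most three. $\square$

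## 5 Rounding the Data

The gadgets so far have real data. The next lemma shows that they tolerate rounding.

**Lemma 8.** *In a gadget with $n$ nodes, change each level by at most $\eta$ and each weight by a factor between $e^{-\eta}$ and $e^\eta$. The result is $n\eta$-close to the original.*

*Proof.* Number the nodes $0,\ldots,n-1$ in topological order, with $s$ first and $t$ last. Given potentials for the original gadget, lower the potential of node $i$ by $i\eta$. Each term of (2) for the new gadget is then at most $e^\eta$ times the old term. Hence $\tilde\varphi(v)\le e^{n\eta}\varphi(v+(n-1)\eta)$. The other inequality is symmetric. $\square$

In the proof of Theorem 7, the quantities $|f''|$ and $\Gamma'$ change by at most a constant factor from one interval to the next. So they, the densities, and the nonzero chord slopes of $\Gamma$ lie between $\epsilon^{O(1)}$ and $\epsilon^{-O(1)}$. In § 6.3 we may drop any term whose coefficient $\lambda_\theta$ is below $4^{-d}$, at an error of $O(2^{-d})$. All capacities and gains then lie between $2^{-d^{O(1)}}$ and $2^{d^{O(1)}}$, and costs are at most $2^{d^{O(1)}}$ in absolute value. By Lemma 8, applied before Lemma 2, the data in Theorem 7 can be taken rational with $\log^{O(1)}(1/\epsilon)$ bits.

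Call $f$ *computable* if the points of $Z$, and the Taylor coefficients of $f$ at rational points outside $Z$, can be found to $k$ bits in time polynomial in $k$, the order of the coefficient, and the size of the point. For such a function the gadget can be built in time $\log^{O(1)}(1/\epsilon)$. The construction in § 6 needs $O(d)$ Taylor coefficients of inverse and implicit functions, a linear program of size $d^{O(1)}$, and roots of monotone equations in one variable. Each is needed to $d^{O(1)}$ bits. Errors in the coefficients are absorbed by the margin in Lemma 12 and the error term in Lemma 6. The other errors are absorbed by Lemmas 1 and 8.

Fix a finite family of functions as in Theorem 7. A *nonlinear instance* has $m$ arcs and a demand $b(i)$ at each node. Arc $e$ accepts $x\in[0,u_e]$, delivers $g_e\Gamma_e(x/u_e)$, and charges $k_eC_e(x/u_e)$, where $\Gamma_e$ and $C_e$ belong to the family. The numbers $u_e,g_e,k_e$ are positive integers, the demands are integers, and all are at most $B$ in absolute value. We seek a cheapest flow whose net inflow at each node is at least its demand.

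**Theorem 9.** *For every feasible nonlinear instance and every $\epsilon$, there is a linear generalized minimum cost flow instance with $m\log^{O(1)}(mB/\epsilon)$ arcs and data of $\log^{O(1)}(mB/\epsilon)$ bits with the following property. Any optimal solution gives a flow for the nonlinear instance whose cost is at most the optimum plus $\epsilon$, and whose total shortfall in the demands is at most $\epsilon$. If the functions are computable, the linear instance can be built in polynomial time. If every arc delivers exactly its input, the linear instance has no gains and there is no shortfall.*

*Proof.* Replace each arc by a cost gadget followed by a gain gadget, rescaled to the data of the arc and each accurate to $\epsilon'=\epsilon/(2m)$. Allow surplus flow to be discarded at the original nodes and at the node between the two gadgets. Add a supply of $\epsilon'$ at the head of the arc.

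Every feasible nonlinear flow now gives a feasible linear flow whose cost is at most $m\epsilon'$ higher. Conversely, take a feasible linear flow and read off the inputs of the cost gadgets. The nonlinear cost is at most $m\epsilon'$ higher, and each arc causes a shortfall of at most $2\epsilon'$. For an arc that delivers exactly its input, omit the gain gadget, the extra supply, and the discarding at the middle node. $\square$

## 6 The Gadget for a Short Interval

In this section we prove Lemma 6. We need densities that are cheap to build and whose nonnegative combinations match many Taylor coefficients. We obtain them by connecting two linear densities in series. All constants in this section are absolute.

### 6.1 Books in Series

**Lemma 10.** *Let two books have positive continuous densities $A$ and $B$ on intervals $I_1$ and $I_2$. Let $z_1:I\to I_1$ and $z_2:I\to I_2$ be increasing $C^1$ bijections such that $z_1(v)+z_2(v)=v$ and*

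$$e^{-\delta z_1/2}A(z_1)z_1'=e^{\delta z_2/2}B(z_2)z_2'. \tag{6}$$

*Then the series connection has the profile of the book on $I$ with density $e^{-\delta z_2/2}A(z_1)z_1'$.*

*Proof.* Pair the portions of the two books that correspond to $[v,v+dv]$. By (6), the output of the first equals the input of the second. Together they act as an arc of level $v$ and weight $e^{-\delta z_2/2}A(z_1)z_1'\,dv$. So the series connection earns at least the profit of the claimed book.

For the converse, let the terminal potentials differ by $v\in I$. Put the middle potential at $\alpha(s)+z_1(v)$. The profitable portions of both books are exactly those paired into levels below $v$. Their profits add up to the profit of the claimed book. For $v\notin I$, the same holds with a middle potential that puts both potential differences beyond the corresponding endpoints of $I_1$ and $I_2$. $\square$

### 6.2 A Family of Cells

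For $0<|\theta|\le1$, let $A(z)=a_0+a_1z$ and $B(z)=b_0+b_1z$, where

$$a_0=\frac{\theta^2}{4-\theta^2},\qquad b_0=1-a_0,\qquad a_1=-\frac\theta2,\qquad b_1=-\frac2\theta.$$

These numbers satisfy

$$a_0+b_0=1,\qquad a_1b_1=1,\qquad a_0b_1+a_1b_0=-\theta. \tag{7}$$

Write $z_2=v-z_1$, and define $z_1(v)$ near $v=0$ by $z_1(0)=0$ and

$$\Psi_\delta(z_1):=\int_0^{z_1}e^{-\delta z/2}A(z)\,dz-\int_0^{z_2}e^{\delta z/2}B(z)\,dz=0.$$

From now on, $A$ and $B$ abbreviate $A(z_1)$ and $B(z_2)$. Differentiating gives (6). With $\Delta=e^{-\delta z_1/2}A+e^{\delta z_2/2}B$, it also gives

$$z_1'=e^{\delta z_2/2}B/\Delta,\qquad z_2'=e^{-\delta z_1/2}A/\Delta. \tag{8}$$

The density in Lemma 10 is thus $AB/\Delta$. We normalize it and define the *cell*

$$H_{\theta,\delta}(v)=\tfrac13(a_1-b_1)^2\,AB/\Delta.$$

**Lemma 11.** *Let $d\ge2$ and $1/L\le|\theta|\le1$. Suppose $\delta$ and $r>0$ are at most $(dL)^{-\kappa_1}$, for a sufficiently large constant $\kappa_1$. Then:*

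*(a) $H_{\theta,0}''(v)=-(1-\theta^2)^2(1-2\theta v+v^2)^{-5/2}$.*

*(b) On the disc $|v|\le1-1/d$, the function $H_{\theta,\delta}$ is holomorphic, is bounded by $(dL)^{O(1)}$, and differs from $H_{\theta,0}$ by at most $\delta(dL)^{O(1)}$.*

*(c) Some gadget with $O(d^2)$ arcs is $O(2^{-d})$-close to the book with density $H_{\theta,\delta}$ on $[-r,r]$.*

*Proof.* (a) Let $\delta=0$ and $R=A+B$. By (7), $b_1A+a_1B=v-\theta$. By (8), $RR'=a_1B+b_1A$. Since $R(0)=1$, it follows that

$$R^2=1-2\theta v+v^2.$$

Solving the two linear equations for $A$ and $B$ gives

$$A=\frac{a_1R-(v-\theta)}{a_1-b_1},\qquad B=\frac{(v-\theta)-b_1R}{a_1-b_1}. \tag{9}$$

Put $\omega=1-\theta^2$, so that $(v-\theta)^2=R^2-\omega$. Then

$$3H_{\theta,0}=(a_1+b_1)(v-\theta)-2R+\omega/R.$$

Now $R''=\omega/R^3$ and $(1/R)''=2/R^3-3\omega/R^5$. Hence $H_{\theta,0}''=-\omega^2/R^5$.

(b) Both zeros of $R^2$ lie on the unit circle. So $R$ is holomorphic in the unit disc, and $1/d\le|R|\le2$ for $|v|\le1-1/d$. Also $3/2\le|a_1-b_1|\le2L$. Formula (9) extends the solution for $\delta=0$ to this disc. Call it $z^0(v)$. It has $A,B=O(1)$ and $z^0=O(L)$.

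Fix $v$ in the disc. For $|\zeta|\le1/(2dL)$,

$$|\Psi_0(z^0+\zeta)|=\big|R\zeta+\tfrac12(a_1-b_1)\zeta^2\big|\ge|\zeta|/(2d).$$

In the same range, $|\Psi_\delta-\Psi_0|=O(\delta L^4)$. By Rouché's theorem, $\Psi_\delta$ has exactly one zero $z^0+\zeta$ there, and $|\zeta|=O(\delta dL^4)$. This zero is simple, so it is holomorphic in $v$. By uniqueness, it is real for real $v$ and vanishes at $v=0$.

Consequently $A$, $B$ and $\Delta$ differ from their values at rate zero by $O(\delta dL^5)$. In particular $|\Delta|\ge1/(2d)$, and (b) follows.

(c) On $|v|\le1/2$, the functions $A$ and $B$ are holomorphic and $O(1)$. Their values at $v=0$ are $a_0\ge1/(4L^2)$ and $b_0\ge2/3$. On $[-r,r]$ they therefore stay within a factor $2$ of these values. By (8), $z_1$ and $z_2$ are increasing there.

Apply Lemma 4 with $D=1$ and $k=d$ to the density $A$ on $z_1([-r,r])$ and to the density $B$ on $z_2([-r,r])$. Connect the two gadgets in series and scale. Lemmas 10 and 1 give (c). $\square$

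### 6.3 Combining the Cells

The *Gegenbauer polynomials* $G_j$ of parameter $5/2$ are defined by

$$(1-2\theta v+v^2)^{-5/2}=\sum_{j\ge0}G_j(\theta)v^j.$$

We use these standard facts [15]. The polynomial $G_j$ has degree $j$, and $G_0=1$. The $G_j$ are orthogonal on $[-1,1]$ for the weight $(1-\theta^2)^2$. They satisfy $|G_j|\le\binom{j+4}4$ on this interval, and

$$\int_{-1}^1(1-\theta^2)^2G_j^2\,d\theta=\frac{(j+1)(j+2)(j+3)(j+4)}{9(j+5/2)}\ge1.$$

The weight is exactly the factor that appears in Lemma 11(a). So the higher Taylor coefficients of the cells average to zero over $\theta$, which is what lets nonnegative combinations move in every direction. Let $V_{\theta,\delta}\in\mathbb R^d$ list the coefficients of $v,\ldots,v^d$ in $H_{\theta,\delta}''$.

**Lemma 12.** *There are an integer $L=d^{O(1)}$, a number $\beta=d^{-O(1)}$, and a constant $\kappa_2$ with the following property. If $\delta\le d^{-\kappa_2}$, the convex hull of the vectors $V_{\theta,\delta}$, for $\theta\in\{\pm1/L,\pm2/L,\ldots,\pm1\}$, contains the ball of radius $\beta$ about the origin.*

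*Proof.* Let $y\in\mathbb R^d$ be a unit vector, and consider the polynomial

$$F(\theta)=-(1-\theta^2)^2\sum_{j=1}^dy_jG_j(\theta).$$

By Lemma 11(a), $F(\theta)=y\cdot V_{\theta,0}$ for $\theta\ne0$. Orthogonality to $G_0$ gives $\int F=0$. Choose $j$ with $|y_j|\ge d^{-1/2}$. Then

$$d^{-1/2}\le\Big|\int FG_j\Big|\le\binom{d+4}4\int|F|.$$

Since $\int F^+=\frac12\int|F|$, the maximum of $F$ on $[-1,1]$ is at least $4\beta$, for some $\beta=d^{-O(1)}$ independent of $y$.

The polynomial $F$ has degree at most $d+4$ and is bounded by $d^{O(1)}$. By Markov's inequality, so is $F'$. For a suitable $L=d^{O(1)}$, some $\theta$ in the stated grid therefore has $F(\theta)\ge2\beta$.

Now use Lemma 11(b) and Cauchy's estimate on the circle of radius $1-1/d$. Since $(1-1/d)^{-(d+2)}\le16$, we get $\|V_{\theta,\delta}-V_{\theta,0}\|\le\delta d^{O(1)}\le\beta$. Thus every unit vector $y$ has $y\cdot V_{\theta,\delta}\ge\beta$ for some $\theta$ in the grid. The lemma follows by separation. $\square$

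*Proof of Lemma 6.* Take $L$ and $\beta$ from Lemma 12. Choose $\kappa$ so large that Lemmas 11 and 12 apply with $r=1/P$.

Let $V$ list the coefficients of $v,\ldots,v^d$ in $\rho''$. By Cauchy's estimate, $\|V\|\le d^{O(1)}/P$. Lemma 12 and Carathéodory's theorem give

$$V=\sum_\theta\lambda_\theta V_{\theta,\delta},\qquad\lambda_\theta\ge0,\qquad\sum_\theta\lambda_\theta\le\|V\|/\beta,$$

with at most $d+1$ nonzero terms. Put $E=\rho-\sum_\theta\lambda_\theta H_{\theta,\delta}$. By Lemma 11(b), for large $\kappa$ we have $|E-1|\le1/10$ on $|v|\le1/2$. So the coefficient $e_j$ of $v^j$ in $E-1$ satisfies $|e_j|\le2^j/10$. By construction, $e_3=\cdots=e_{d+2}=0$.

Let $Q=1+e_0+e_1v+e_2v^2$. Since $r\le1/8$, we have $|E-Q|\le2^{-d}$ on $[-r,r]$. Thus $Q+\sum_\theta\lambda_\theta H_{\theta,\delta}$ agrees with $\rho$ on this interval to within a factor $1+O(2^{-d})$.

In the notation of Lemma 4, the coefficients $\beta_i$ of $Q$ on $[-r,r]$ are $Q(-r)$, $1+e_0-e_2r^2$, and $Q(r)$. All three lie in $[1/2,3/2]$. So Lemma 4 gives a gadget for $Q$ with $O(d^3)$ arcs. Lemma 11(c) gives a gadget with $O(d^2)$ arcs for each cell. Connecting them in parallel and applying Lemma 1 completes the proof. $\square$

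## 7 Lower Bounds and Two Variables per Inequality

In this section gadgets may contain cycles. We first show that the series-parallel structure of the textbook construction must be abandoned, and that finitely many derivatives are not enough for Theorem 7.

**Theorem 13.** *(a) Let $f$ be a function as in Theorem 7 that is not piecewise linear. A gain or cost gadget that simulates $f$ to within $\epsilon$ has $\Omega(\log(1/\epsilon))$ arcs. If it is built by series and parallel connection alone, it has $\Omega(\epsilon^{-1/2})$ arcs.*

*(b) Fix $k\ge2$. For every small $\epsilon$, there is a convex function on $[0,1]$, with its first $k$ derivatives bounded independently of $\epsilon$, for which every cost gadget accurate to $\epsilon$ has $\Omega(\epsilon^{-1/(2k)})$ arcs.*

*Proof.* (a) On some subinterval, $|f''|$ is bounded away from zero. So a piecewise linear approximation needs $\Omega(\epsilon^{-1/2})$ pieces. The flow polytope of a gadget with $m$ arcs has at most $3^m$ vertices, which gives the first bound. Under series or parallel connection, the number of breakpoints is at most the sum of those of the two parts. This gives the second.

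(b) Let $n$ be a small constant times $\epsilon^{-1/k}$. Add to $x^2$ a sequence of $n$ disjoint smooth bumps of width $1/n$ and height $\pm2\epsilon$, centered at $x_1,\ldots,x_n$. All $2^n$ choices are convex and have bounded derivatives up to order $k$. Their gadgets give different sign vectors $(\operatorname{sign}(C_N(x_i)-x_i^2))_i$.

There are $2^{O(m\log m)}$ graphs with at most $m$ arcs. For each graph, the sign vector is determined by the feasibility and cost of the basic flows. It is thus determined by the signs of $T=n2^{O(m)}$ polynomials of degree at most two in the $2m$ capacities and costs. Such polynomials have $O(T)^{2m}$ sign vectors [19, 12]. Hence $n=O(m^2+m\log n)$. $\square$

Now consider the arc that turns $x$ units into $y\le1$ units at cost $y^2/x$. Its profit at positive prices is

$$\max_{x>0,\ 0\le y\le1}\big(qy-px-y^2/x\big)=(q-2\sqrt p)^+.$$

This arc enforces a curved inequality between two *prices*. Following Wayne [20], we compare a near-zero profit with the feasibility of a system with two variables per inequality. We then count the edges of its projection by a doubling argument that goes back to Nelson [11] and Gusfield [8].

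**Theorem 14.** *Let a gadget with arbitrary gains and costs have $m$ arcs. Suppose its profit is within $\epsilon$ of $(q-2\sqrt p)^+$ for all $p\in[1,4]$ and $q\in[1,5]$. Then $m\ge2^{\Omega(\sqrt{\log(1/\epsilon)})}$.*

*Proof.* Let $\eta=(m+1)\epsilon$. We may assume that $\eta$ is below a small constant, since otherwise $m$ is large enough. Let $S$ be the set of pairs $(\pi(s),\pi(t))$ that extend to a solution of

$$\gamma(e)\pi(j)-\pi(i)\le c(e)+\epsilon/u(e)\qquad\text{for all }e=(i,j). \tag{10}$$

By (1), $\Phi(p,q)\le\epsilon$ implies $(p,q)\in S$, which in turn implies $\Phi(p,q)\le m\epsilon$. Within the given box, $S$ therefore contains $\{q\le2\sqrt p\}$ and is contained in $\{q\le2\sqrt p+\eta\}$. So the upper boundary of the polyhedron $S$ has $\Omega(\eta^{-1/2})$ edges of positive slope.

Each such edge comes from a nonnegative combination of the inequalities (10) in which the nonterminal prices cancel. The multipliers form a flow, if we ignore capacities. By flow decomposition [7], it splits into paths between terminals, cycles joined to one terminal, unit-gain cycles, and pairs of cycles joined by a path. Each component gives a valid inequality that is tight along the edge. A component that involves only one of $p$ and $q$ must have coefficient zero on it. Since the total coefficient of $q$ is positive, some component is a path from $s$ to $t$. Its inequality defines the edge.

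A walk from $i$ to $j$ bounds $\pi(j)$ from above by an increasing affine function of $\pi(i)$. Let $W_k^{ij}$ be the minimum of these functions over all walks with at most $k$ arcs, including the empty walk when $i=j$. Let $T_k$ be the largest number of linear pieces of any $W_k^{ij}$. Then $T_1\le m+1$ and

$$W_{2k}^{ij}=\min_l\ W_k^{lj}\circ W_k^{il}.$$

For increasing concave functions, the number of pieces is subadditive under both composition and minimum. Hence $T_{2k}\le2nT_k$, where $n\le2m+2$ is the number of nodes.

Take $k$ to be the least power of two that is at least $n$. Every walk gives a valid inequality, so each of our edges lies on a distinct piece of $W_k^{st}$. Therefore

$$\Omega\big(((m+1)\epsilon)^{-1/2}\big)\le T_k\le2^{O(\log^2(m+1))},$$

and the theorem follows. $\square$

## 8 Two Open Problems

Theorems 5 and 13 determine the order of the smallest gadgets for $x^2$ and $x/(1+x)$. For other analytic functions, the gap between $\log(1/\epsilon)$ and $\log^K(1/\epsilon)$ remains. We do not know the right order even for the cost $x^3$.

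For the arc in Theorem 14, parallel arcs feeding a common arc of capacity one give a gadget of size $O(\epsilon^{-1/2})$. We do not know whether size $\epsilon^{-o(1)}$ is possible. By the proof of that theorem, this would require approximating a parabola by projecting a very small system with two variables per inequality onto two of its variables.
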